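\documentclass[12pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\cA{\mathcal A}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\def\d{\mathrm d}
\def\eps{\varepsilon}

\title{\bf Almost sure stability of numerical methods for linear stochastic differential equations: the sharp uniform rate for the top Lyapunov exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how small a stepsize must be for the Euler-Maruyama method to decide the almost sure stability of a linear It\^o equation $\d x=Fx\,\d t+\sum_jG_jx\,\d B_j$ with constant coefficients in $\RR^n$. Let $L=|F|+\sum_j|G_j|^2$. For every such equation and every stepsize $h\le 1/(2L)$, we prove that the top Lyapunov exponents of the equation and of the method differ by at most $C_nL(Lh)^{1/4}$, where $C_n$ depends on the dimension alone. No hypoellipticity, irreducibility or Lyapunov function is assumed. Stability at rate $\gamma\le L$ therefore passes from the equation to the method, and back, once $h\le c_n\gamma^4/L^5$, whatever the growth constant. For $n\ge3$ the fourth power is optimal in both directions. For one fixed equation in $\RR^3$ the error is asymptotic to $0.160\ldots h^{1/4}$, so the first order convergence known under H\"ormander's condition fails without it. By contrast, the exponential Euler method has error at most $C_nL^2h$ for every such equation and every $h\le1/L$.
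\end{abstract}

\section{Introduction}

Noise can stabilize a dynamical system and it can destabilize one. What is observed in an experiment is a single trajectory, and almost every trajectory of a stochastic differential equation (SDE) may decay while the second moment grows. For a linear SDE, the decay of trajectories is decided by the sign of the top Lyapunov exponent. This number is rarely available in closed form, so in practice its sign is read from a simulation. Two questions then arise \cite{higham2000,hms2003,huang}.
\begin{itemize}
\item[(Q1)] If the SDE is stable, which stepsizes make the numerical method stable?
\item[(Q2)] If the numerical method is stable at a small stepsize, is the SDE stable?
\end{itemize}

For globally Lipschitz equations, Higham, Mao and Stuart \cite{hms2003} answered both questions in mean square, and Mao \cite{mao2015} did so for small moments, which also gives almost sure stability of the method. These results start from a bound $Me^{-\gamma t}$, and the admissible stepsize depends on the growth constant $M$ as well as on the rate $\gamma$. Huang \cite{huang} argued that the dependence on $M$ should be relaxed. He joined the SDE and the Euler-Maruyama method into one cyber-physical system (CPS), and in the linear case he characterized its mean-square stability by a matrix inequality. That inequality does not cover systems which are stable almost surely but not in mean square.

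For those systems one has to compare the Lyapunov exponents themselves. The closest earlier work is that of Talay \cite{talay1991}, who obtained an error of order one for Euler-type schemes when the process of directions satisfies a H\"ormander condition. The constant depends on the equation. Other results treat scalar equations and systems satisfying an explicit sufficient condition \cite{hmy2007}, particular test systems \cite{bk2010,chw2026}, or the Milstein method for special equations \cite{hue2025,htt2026}. The continuity theory for random matrix products \cite{aev2023,barrientos2026} allows arbitrary perturbations. It cannot supply a rate independent of the dimension, since a perturbation of size $\eta$ can move the eigenvalues of a Jordan block of order $n$ by $\eta^{1/n}$. To our knowledge, the rate of convergence for general linear systems has not been determined before.

In this paper we answer (Q1) and (Q2) for the almost sure stability of all linear SDEs with constant coefficients. Theorem \ref{thm:rate} bounds the error in the top exponent by $C_nL(Lh)^{1/4}$ for $Lh\le1/2$, where $L$ is the size of the coefficients and $n$ is the dimension. This gives a stepsize bound $c_n\gamma^4/L^5$ in which no growth constant appears (Theorem \ref{thm:stab}). The exponent $1/4$ is smaller than both the weak and the strong order of the method, but it is the true one when $n\ge3$. Theorem \ref{thm:example} finds the leading term of the error for a system in $\RR^3$, and Theorem \ref{thm:sharp} shows that the method can report both false stability and false instability at this scale. Finally, Theorem \ref{thm:exp} proves that the exponential Euler method has order one, again uniformly and without nondegeneracy.

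The proof measures the numerical error inside the algebra generated by the coefficients, in a norm that assigns the scale $r^k$ to a product of $k\ge2$ Lie brackets. We show that a perturbation which is small in this norm changes the expected logarithmic growth by $O(r)$. The Euler-Maruyama error over unit time has size $\sqrt h$ and is, to leading order, a product of two brackets. Hence $r=h^{1/4}$. The main result imported from the literature is Kusuoka's gradient bound \cite{kusuoka2003}.

\section{Linear stochastic systems and their numerical methods}\label{sec:setting}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $I$ for the identity matrix, $[A,Q]=AQ-QA$, and $a\vee b=\max(a,b)$. Let $B=(B_1,\dots,B_m)$ be a standard Brownian motion, and let $F,G_1,\dots,G_m\in\RR^{n\times n}$. Consider
\begin{equation}\label{sde}
\d x(t)=Fx(t)\,\d t+\sum_{j=1}^mG_jx(t)\,\d B_j(t).
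\end{equation}
Its fundamental matrix is $\Phi(t)$, with $\Phi(0)=I$. Put
\[
L=|F|+\sum_{j=1}^m|G_j|^2,\qquad G_0=F-\frac12\sum_{j=1}^mG_j^2 .
\]
Thus $G_0$ is the Stratonovich drift. We exclude the trivial case $L=0$. The Euler-Maruyama method with stepsize $h$ is
\begin{equation}\label{em}
X_k=E_kX_{k-1},\qquad E_k=I+hF+\sum_{j=1}^mG_j\Delta B_{j,k},
\end{equation}
where $\Delta B_{j,k}=B_j(kh)-B_j((k-1)h)$.

Two normalizations will be used in the proofs. Replacing $(F,G_j,h)$ by $(F/L,G_j/\sqrt L,Lh)$ only changes the unit of time. An orthogonal change of the Brownian motion makes all but $n^2$ of $G_1,\dots,G_m$ vanish, and it preserves $L$ and $G_0$. Adding zero matrices if necessary, we therefore assume in all the lemmas that
\begin{equation}\label{normal}
L\le1,\qquad m=n^2 .
\end{equation}
Outside Section \ref{sec:example}, the letters $C$ and $c$ denote positive constants that depend only on $n$.

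\begin{lemma}\label{lem:det}
If $h\le1/2$, then $Y=\log|\det E_1|$ satisfies $\EE Y^4\le C$, $\EE Y^2\le Ch$ and $|\EE Y|\le Ch$.
\end{lemma}

\begin{proof}
The determinant is a polynomial $p$ of degree at most $n$ in $m$ standard normal variables. Its coefficients are bounded and $|p(0)|\ge2^{-n}$, so $c\le\EE p^2\le C$. The Carbery-Wright inequality \cite{cw2001} states that $\PP\{|p|\le s(\EE p^2)^{1/2}\}\le Cs^{1/n}$. This gives $\EE Y^4\le C$. On the event $|E_1-I|\le1/2$ we have $Y={\rm trace}(E_1-I)+O(|E_1-I|^2)$. The complement has probability at most $Ch^4$, and the other two bounds follow by the Cauchy-Schwarz inequality.
\end{proof}

In particular, for $Lh\le1/2$ the matrix $E_1$ is almost surely invertible and $\log|E_1^{\pm1}|$ is integrable. By the Furstenberg-Kesten theorem \cite{fk1960}, the top Lyapunov exponents
\[
\lambda=\lim_{t\to\infty}\frac1t\log|\Phi(t)|,\qquad
\lambda_h=\lim_{k\to\infty}\frac1{kh}\log|E_k\cdots E_1|
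\]
exist almost surely, are finite constants, and equal the limits of the expectations.

\begin{definition}
System \eqref{sde} is almost surely exponentially stable if, for every initial value, $\limsup_{t\to\infty}t^{-1}\log|x(t)|<0$ almost surely. The definition for \eqref{em} is the same, with $t=kh$.
\end{definition}

Taking the standard basis vectors as initial values shows that these properties are equivalent to $\lambda<0$ and $\lambda_h<0$, respectively. The state of Huang's CPS is $(x,x-X)$, where $X$ is the piecewise constant interpolation of \eqref{em}. So the CPS is almost surely exponentially stable exactly when both exponents are negative.

\section{Perturbation theory for the logarithmic growth}\label{sec:theory}

For $\alpha\in\{0,\dots,m\}^k$, let $G_{[\alpha]}=[\cdots[G_{\alpha_1},G_{\alpha_2}],\dots,G_{\alpha_k}]$. Let $\mathbb A$ be the set of all nonempty multi-indices other than $(0)$. Regard the entries of $\theta=(G_0,\dots,G_m)$ as indeterminates. By Hilbert's basis theorem, every submodule of $\RR[\theta]^{n\times n}$ is finitely generated. Hence there are an integer $l\ge1$ and polynomials $p_{\alpha\beta}$, depending only on $n$, such that
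\begin{equation}\label{noether}
G_{[\alpha]}=\sum_{\beta\in\mathbb A,\ |\beta|\le l}p_{\alpha\beta}(\theta)\,G_{[\beta]}\qquad\forall\,\alpha\in\mathbb A,
\end{equation}
where $|\beta|$ is the length of $\beta$.

We call $G_0$ and the brackets on the right of \eqref{noether} \emph{letters}. They include $G_1,\dots,G_m$. A \emph{word} $w$ is a formal product of letters, $|w|$ is the number of its factors, and $I$ is the empty word. By the same theorem, there is $J=J(n)\ge2$ such that every word is an $\RR[\theta]$-combination of words of length at most $J$. Under \eqref{normal} we have $|\theta|\le2$, and so the following hold with coefficients bounded by $C$.
\begin{itemize}
\item[(A1)] For $0\le j\le m$ and every letter $H$, $[G_j,H]$ is a combination of letters other than $G_0$.
\item[(A2)] Every word of length at most $2J$ is a combination of words of length at most $J$.
\end{itemize}
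The span $\cA$ of the words is a matrix algebra. It contains $F$, $E_k$ and $\Phi(t)^{\pm1}$.

Fix a smooth probability density with compact support in $(1/2,1)$, and let $\tau$ have this density and be independent of $B$. From now on, $\Psi$ is a copy of $\Phi(\tau)$ that is independent of all other random matrices under discussion. For a function $v$ of a nonzero matrix, put
\[
\partial_Hv(M)=\frac{\d}{\d t}v(e^{tH}M)\Big|_{t=0}.
\]
Call $v$ homogeneous if $v(sM)=v(M)$ for all $s>0$.

\begin{lemma}\label{lem:grad}
Let $\varphi$ be smooth and homogeneous, and let $v(M)=\EE\varphi(\Psi M)$. For all letters $H_1,\dots,H_k$,
\[
\sup|\partial_{H_1}\cdots\partial_{H_k}v|\le C(n,k)\sup|\varphi| .
\]
\end{lemma}

Appendix A deduces this from Kusuoka's theorem. We use it to show that inserting a letter rarely enlarges a product by much. A similar estimate for derivatives of Gaussian polynomials is used by Kane \cite{kane2011}.

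\begin{lemma}\label{lem:weak}
For all $A,Q\in\RR^{n\times n}$, every letter $H$ and all $s>0$,
\[
\PP\{|A\Psi HQ|>s|A\Psi Q|\}\le C/s .
\]
\end{lemma}

\begin{proof}
If the event occurs, then the same inequality holds for one of the $n^2$ entries. So it suffices to prove $\PP\{\Psi\in\Gamma\}\le C/s$ for
\[
\Gamma=\{M:\ |\ell(MH)|>s|\ell(M)|\},
\]
where $\ell$ is any linear functional. We may assume that $s$ is large.

{\it Step 1:} We claim that
\begin{equation}\label{line}
\int_0^1\mathbf 1_\Gamma(Me^{tH})\,\d t\le C/s\qquad\forall\,M .
\end{equation}
Let $y(z)=\ell(Me^{zH})$. The left side is the measure of $\{t\in[0,1]:|y'(t)|>s|y(t)|\}$, and we may assume $y\not\equiv0$. By the Cayley-Hamilton theorem, $y$ solves a linear differential equation of order $n$ with bounded constant coefficients. Together with Cauchy's estimates, this gives
\[
\max_{|z|\le9}|y(z)|\le C\max_{k<n}|y^{(k)}(0)|\le C|y(z_0)|
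\]
for some $|z_0|\le1$. By Jensen's formula, $y$ has at most $C$ zeros $z_i$ in $|z-z_0|\le4$. By Landau's lemma \cite[Section 3.9]{titchmarsh}, the same bound gives $|y'/y-\sum_i(z-z_i)^{-1}|\le C$ in the disc $|z-z_0|\le2$, which contains $[0,1]$. Thus $|y'(t)|>s|y(t)|$ forces $t$ to lie within $C/s$ of some $z_i$. This proves \eqref{line}.

{\it Step 2:} By Lemma \ref{lem:grad}, $t\mapsto\EE\varphi(\Psi e^{tH})$ has Lipschitz constant at most $C\sup|\varphi|$. This is a total variation bound on the unit sphere, so it extends to bounded Borel homogeneous $\varphi$. In particular, $p(t)=\PP\{\Psi e^{tH}\in\Gamma\}$ is Lipschitz. Take
\[
\varphi(M)=\int_0^1(1-a)\mathbf 1_\Gamma(Me^{aH})\,\d a .
\]
Then $\sup|\varphi|\le C/s$ by \eqref{line}, and $\EE\varphi(\Psi e^{tH})=\int_0^1(1-a)p(t+a)\,\d a$. Differentiating at $t=0$ and integrating by parts, we get
\[
\Big|\int_0^1p(a)\,\d a-p(0)\Big|\le C/s .
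\]
The integral is at most $C/s$, again by \eqref{line}. Hence $p(0)\le C/s$.
\end{proof}

We now define the norms in which errors are measured. Put $d(w)=|w|\vee2$. For $0<r\le1$ and $U\in\cA$, let
\[
\|U\|_r^2=\min\Big\{\sum_{|w|\le J}c_w^2\,r^{-2d(w)}:\ U=\sum_{|w|\le J}c_ww\Big\}.
\]
This is a quotient of a Euclidean norm, so it comes from an inner product. In a minimizing representation, $|c_w|\le r^{d(w)}\|U\|_r$. By (A2), $\|w\|_r\le Cr^{-d(w)}$ whenever $|w|\le2J$. Also $d(ww')\le d(w)+d(w')$, and by (A1) and the Leibniz rule, $[G_j,w]$ is a bounded combination of words of length $|w|$. These facts give, for some $C_0=C_0(n)\ge1$,
\begin{subequations}
\begin{align}
&\|UV\|_r\le C_0\|U\|_r\|V\|_r,\label{n1}\\
&\|HU\|_r+\|UH\|_r\le Cr^{-1}\|U\|_r\quad\text{for every letter }H,\label{n2}\\
&\|[G_j,U]\|_r\le C\|U\|_r\quad\text{for }0\le j\le m,\label{n3}\\
&|U|\le C\|U\|_1,\qquad\|U\|_\rho\le(r/\rho)^2\|U\|_r\quad\text{for }r\le\rho\le1 .\label{n4}
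\end{align}
\end{subequations}

For invertible $A$ and $Q$, let $\sigma=\sigma(A,Q)$ be the least number $\sigma\ge1$ such that $|A\Psi wQ|\le\sigma^{|w|}|A\Psi Q|$ for all $|w|\le J$. If $\sigma>s\ge1$, a shortest word $w=Hw'$ violating these inequalities with $s$ in place of $\sigma$ satisfies $|A\Psi Hw'Q|>s|A\Psi w'Q|$. Lemma \ref{lem:weak}, applied with $w'Q$ in place of $Q$, therefore yields
\begin{equation}\label{sigma}
\PP\{\sigma>s\}\le C/s .
\end{equation}
Expanding $U$ in words, we also have
\begin{equation}\label{pointwise}
|A\Psi UQ|\le C\|U\|_r\big((r\sigma)^2+(r\sigma)^J\big)\,|A\Psi Q|\qquad\forall\,U\in\cA .
\end{equation}
Define the expected logarithmic growth
\[
u_{A,Q}(M)=\EE\log|A\Psi MQ| .
\]

\begin{lemma}\label{lem:perturb}
Let $A,Q$ be invertible, $u=u_{A,Q}$, $U\in\cA$ and $c_0=1/(2C_0)$.
\begin{itemize}
\item[(i)] If $\|U\|_r\le c_0$ for some $r\in(0,1]$, then $|u(I+U)-u(I)|\le Cr$.
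\item[(ii)] If $I+U$ is invertible, then
\[
|u(I+U)-u(I)|\le C\Big(1+\log(1+\|U\|_1)+\big|\log|\det(I+U)|\big|\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $f(s)=\log(1+Cs^2+Cs^J)$. If $\|U\|_r\le1$, then \eqref{pointwise} and \eqref{sigma} give
\[
u(I+U)-u(I)\le\EE f(r\sigma)\le Cr\int_0^\infty\frac{f'(s)}s\,\d s\le Cr .
\]
For the reverse inequality put $U'=(I+U)^{-1}-I=\sum_{k\ge1}(-U)^k$. By \eqref{n1}, the series converges and $\|U'\|_r\le1$. Apply the bound just proved to $U'$, with $(I+U)Q$ in place of $Q$.

(ii) Taking $r=1$ in \eqref{pointwise} gives $u(I+U)-u(I)\le C+\log(1+\|U\|_1)$. By the Cayley-Hamilton theorem, $U'=(I+U)^{-1}-I$ lies in $\cA$ and
\[
\|U'\|_1\le C+C(1+\|U\|_1)^{n-1}/|\det(I+U)| .
\]
The reverse inequality now follows as in (i).
\end{proof}

These estimates are uniform in $A$ and $Q$. They can therefore be summed over an infinite horizon by Lindeberg's replacement argument, with no mixing assumption.

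\begin{lemma}\label{lem:replace}
Let $M_1,M_2,\dots$ be independent, identically distributed invertible matrices with $\log|M_1^{\pm1}|$ integrable, and let $\delta>0$. Suppose that
\[
|\EE u_{A,Q}(M_1)-\EE u_{A,Q}(\Phi(\delta))|\le\eta
\]
for all invertible $A,Q$. Then $\big|\lim_{K\to\infty}K^{-1}\EE\log|M_K\cdots M_1|-\delta\lambda\big|\le\eta$.
\end{lemma}

\begin{proof}
Take the $M_k$ independent of $(\Phi,\tau)$, and put
\[
a_k=\EE\log\big|\Phi(\tau+(K-k)\delta)\,M_k\cdots M_1\big|,\qquad0\le k\le K .
\]
Let $A$ and $S$ be independent copies of $\Phi((K-k)\delta)$ and $\Phi(\delta)$. Then $\Phi(\tau+(K-k)\delta)$ has the law of $A\Psi$, and $\Phi(\tau+(K-k+1)\delta)$ has the law of $A\Psi S$. Conditioning on $A$ and on $Q=M_{k-1}\cdots M_1$ gives $|a_k-a_{k-1}|\le\eta$. Finally, $a_0=K\delta\lambda+o(K)$ and $a_K=\EE\log|M_K\cdots M_1|+O(1)$.
\end{proof}

\section{Almost sure exponential stability of the Euler-Maruyama method}\label{sec:em}

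The CPS of \cite{huang} tracks the difference between the exact and the numerical solutions. We track their quotient,
\[
U_k=E_k\cdots E_1\,\Phi(kh)^{-1}-I\in\cA .
\]

\begin{lemma}\label{lem:error}
If $h\le1/2$, $r=h^{1/4}$ and $kh\le1$, then $\EE\|U_k\|_r^2\le C$.
\end{lemma}

\begin{proof}
We work in the Hilbert space $(\cA,\|\cdot\|_r)$, of dimension at most $n^2$, and write $\|\cdot\|$ for its norm and for operator norms on it. Let
\[
S_k=\Phi(kh)\Phi((k-1)h)^{-1},\qquad D_k=E_kS_k^{-1}-I,\qquad T_kU=S_kUS_k^{-1}-U .
\]

{\it Step 1:} Put $\tilde F=-F+\sum_{j\ge1}G_j^2$, so that $\d\Phi^{-1}=\Phi^{-1}(\tilde F\,\d t-\sum_{j\ge1}G_j\,\d B_j)$. By \eqref{n2}, multiplication by $G_j$ has norm at most $C/r$, and multiplication by $F$ or $\tilde F$ has norm at most $C/r^2$. Since $h/r^2\le1$, the usual moment estimate for linear SDEs shows that multiplication by $\Phi(t)^{\pm1}$, $t\le h$, has norm with eighth moment at most $C$.

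With $W(t)=Ft+\sum_{j\ge1}G_jB_j(t)$, we have
\[
\Phi(h)-E_1=\int_0^h\d W(t)\int_0^t\d W(s)\,\Phi(s).
\]
Here $\|G_iG_j\|\le Cr^{-2}$, $\|FG_j\|+\|G_jF\|\le Cr^{-3}$ and $\|F^2\|\le Cr^{-4}$. By the Burkholder-Davis-Gundy inequality, the $L^8$ norm of $\|\Phi(h)-E_1\|$ is at most
\[
C(hr^{-2}+h^{3/2}r^{-3}+h^2r^{-4})\le C\sqrt h .
\]
Since $D_1=(E_1-\Phi(h))\Phi(h)^{-1}$, it follows that $\EE\|D_k\|^4\le Ch^2$.

{\it Step 2:} The It\^o formula for $\Phi(t)^{-1}$ and $B_j(t)\Phi(t)^{-1}$ gives
\[
\EE D_k=(I+hF)e^{h\tilde F}-\sum_{j\ge1}G_j\int_0^he^{s\tilde F}G_je^{(h-s)\tilde F}\,\d s-I .
\]
In this power series in $h$, the constant and linear terms vanish. For $i\ge2$ the term of degree $i$ involves words of length at most $2i$, and its norm is at most $(Ch/r^2)^i/(i-1)!$. Hence $\|\EE D_k\|\le Ch^2r^{-4}=Ch$.

{\it Step 3:} The process $V(t)=\Phi(t)U\Phi(t)^{-1}$ solves $\d V=[G_0,V]\,\d t+\sum_{j\ge1}[G_j,V]\circ\d B_j$. By \eqref{n3}, this linear SDE has coefficients of norm at most $C$. So $\EE\|T_k\|^4\le Ch^2$ and $\|\EE T_k\|\le Ch$.

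{\it Step 4:} From $I+U_k=(I+D_k)(I+S_kU_{k-1}S_k^{-1})$ we get
\[
U_k-U_{k-1}=D_k+T_kU_{k-1}+D_kU_{k-1}+D_k(T_kU_{k-1}).
\]
The pair $(D_k,T_k)$ is independent of $U_{k-1}$. By Steps 1--3 and \eqref{n1}, the conditional mean of this increment has norm at most $Ch(1+\|U_{k-1}\|)$, and its conditional second moment is at most $Ch(1+\|U_{k-1}\|^2)$. Therefore
\[
\EE\|U_k\|^2\le(1+Ch)\,\EE\|U_{k-1}\|^2+Ch .
\]
As $U_0=0$, the assertion follows.
\end{proof}

\begin{theorem}\label{thm:rate}
For every $n$ there is $C_n$ such that, for every system \eqref{sde} in $\RR^n$ and every $h\in(0,1/(2L)]$,
\[
|\lambda_h-\lambda|\le C_nL\,(Lh)^{1/4}.
\]
\end{theorem}

\begin{proof}
The change of time in Section \ref{sec:setting} divides both exponents by $L$. So we assume \eqref{normal} and $h\le1/2$, and prove $|\lambda_h-\lambda|\le Cr$ with $r=h^{1/4}$. Let $N=\lfloor1/h\rfloor$, $\delta=Nh\in[1/2,1]$, $U=U_N$ and
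\[
M=E_N\cdots E_1=(I+U)\Phi(\delta).
\]
Define the random scale $\rho=r\big(1\vee(\|U\|_r/c_0)^{1/2}\big)$. Lemma \ref{lem:error} gives
\[
\EE\rho\le Cr,\qquad\PP\{\rho>1\}=\PP\{\|U\|_r>c_0r^{-2}\}\le Ch .
\]
Fix invertible $A,Q$ and put $\Xi=u_{A,Q}(M)-u_{A,Q}(\Phi(\delta))$. We apply Lemma \ref{lem:perturb} with $\Phi(\delta)Q$ in place of $Q$.

On $\{\rho\le1\}$ we have $\|U\|_\rho\le c_0$ by \eqref{n4}, and part (i) gives $|\Xi|\le C\rho$. To handle the complement, note that $\log|\det M|$ is a sum of $N$ independent terms, with second moment at most $C$ by Lemma \ref{lem:det}. Also, $\log\det\Phi(\delta)$ is Gaussian with bounded mean and variance, and $\|U\|_1\le\|U\|_r$. So part (ii) gives $\EE\Xi^2\le C$. Consequently
\[
\EE|\Xi|\le C\,\EE\rho+C\,\PP\{\rho>1\}^{1/2}\le Cr .
\]
Lemma \ref{lem:replace} now yields $\delta|\lambda_h-\lambda|\le Cr$.
\end{proof}

\begin{theorem}\label{thm:stab}
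For every $n$ there is $c_n>0$ such that the following hold for every system \eqref{sde} in $\RR^n$, every $\gamma\in(0,L]$ and every stepsize
\begin{equation}\label{step}
h\le c_n\,\gamma^4/L^5 .
\end{equation}
\begin{itemize}
\item[(i)] If $\lambda\le-\gamma$, then $\lambda_h\le-\gamma/2$.
\item[(ii)] If $\lambda_h\le-\gamma$, then $\lambda\le-\gamma/2$.
\end{itemize}
In either case the SDE, the method and their CPS are all almost surely exponentially stable. Likewise, if one of the two exponents is at least $\gamma$, then the other is at least $\gamma/2$.
\end{theorem}

\begin{proof}
Take $c_n=\min\{1/2,(2C_n)^{-4}\}$. Then $Lh\le1/2$ and $|\lambda_h-\lambda|\le\gamma/2$.
\end{proof}

\begin{remark}
Part (i) answers (Q1) and part (ii) answers (Q2). The latter needs stability at one stepsize only. Neither part requires any information on the transient growth of solutions.
\end{remark}

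\section{Application to a three-dimensional system}\label{sec:example}

For parameters $\kappa\in[0,1]$ and $\nu\ge0$, consider
\begin{subequations}\label{ex}
\begin{align}
\d x_0&=(1-\kappa+\nu)x_0\,\d t+x_1\,\d B_1+x_2\,\d B_2,\\
\d x_j&=(\tfrac12-\kappa)x_j\,\d t+x_0\,\d B_j,\qquad j=1,2 .
\end{align}
\end{subequations}
When $\kappa=\nu=0$, this is the linear equation that generates Brownian motion on the hyperbolic plane. It conserves $x_0^2-x_1^2-x_2^2$, and the directions of its solutions approach the cone on which this form vanishes. The Euler-Maruyama method leaves the cone by a distance of order $\sqrt h$. From there, an excursion to distance of order one has probability of order $h^{1/4}$. Rare excursions of this kind also underlie the singular Lyapunov exponents found by Derrida and Hilhorst \cite{dh1983}. To state the precise result, put
\[
K(b)=\int_0^\pi\frac{e^{-b\vartheta}}{\sqrt{\sin\vartheta}}\,\d\vartheta,\qquad b\ge0 .
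\]

\begin{theorem}\label{thm:example}
Fix $b\ge0$ and take $\nu=b\sqrt{h/2}$ in \eqref{ex}. As $h\to0$, uniformly in $\kappa\in[0,1]$,
\begin{align}
\lambda_h&=\tfrac12-\kappa+\frac{(h/2)^{1/4}}{K(b)}+O(h^{3/8}),\label{asy1}\\
\lambda&=\tfrac12-\kappa+\sqrt{b/\pi}\,(h/2)^{1/4}+o(h^{1/4}).\label{asy2}
\end{align}
In particular, the system with $\nu=0$, which does not depend on $h$, has $\lambda=\frac12-\kappa$ and
\[
\lambda_h-\lambda=c_*h^{1/4}+O(h^{3/8}),\qquad
c_*=\frac{\Gamma(3/4)}{2^{1/4}\sqrt\pi\,\Gamma(1/4)}=0.160\ldots
\]
\end{theorem}

\begin{proof}
In this proof $h$ is small and constants may depend on $b$. Put
\[
r=h^{1/4},\qquad\eps=\frac{(h/2)^{1/4}}{K(b)},\qquad R=\sqrt{x_1^2+x_2^2},\qquad\zeta=\frac{x_0^2}{R^2}-1,\qquad\eta=|\zeta|+\sqrt h,
\]
with $\zeta=\infty$ when $R=0$. We shall construct $\Theta(x)=\log R+\phi(\zeta)$ such that $\Theta(x)-\log|x|$ is bounded and, uniformly in $x\ne0$,
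\begin{equation}\label{drift}
\EE\Theta(E_1x)-\Theta(x)=h\big(\tfrac12-\kappa+\eps+O(h^{3/8})\big).
\end{equation}
Step 1 constructs $\Theta$, Steps 2--4 prove \eqref{drift}, and Step 5 draws the conclusions.

{\it Step 1:} Let $\vartheta(y)={\rm arccot}(\sqrt2\,y)\in(0,\pi)$ and
\[
g(y)=(2y^2+1)^{-1/4}e^{b\vartheta(y)}\int_{-\infty}^y(2s^2+1)^{-3/4}e^{-b\vartheta(s)}\,\d s .
\]
Since $\vartheta'=-\sqrt2/(2y^2+1)$, this function solves
\begin{equation}\label{ode}
(2y^2+1)g'+(y+\sqrt2\,b)g=1 .
\end{equation}
The integral over the whole line equals $K(b)/\sqrt2$. Hence
\begin{equation}\label{gasy}
g(y)=\begin{cases}2^{-3/4}K(b)\,y^{-1/2}-y^{-1}+O(y^{-3/2}),&y\to+\infty,\\-y^{-1}+O(y^{-2}),&y\to-\infty.\end{cases}
\end{equation}
These are the first terms of convergent series in $|y|^{-1/2}$, so they may be differentiated. Define
\[
g_1(\zeta)=\frac{\eps}{\sqrt h}\,g\Big(\frac\zeta{\sqrt h}\Big),\qquad
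g_2(\zeta)=\frac{1+2\eps}{2\sqrt{\zeta(1+\zeta)}}-\frac\eps\zeta .
\]
By \eqref{gasy} and the choice of $\eps$, $g_1=\frac12\zeta^{-1/2}-\eps/\zeta+O(\sqrt h\,\zeta^{-3/2})$ for $\zeta\ge r$. Therefore
\begin{equation}\label{match}
|(g_1-g_2)^{(k)}|\le Ch^{1/8}r^{-k}\quad\text{on }[r,2r],\qquad k=0,1,2 .
\end{equation}
Fix a smooth $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define $\phi$ on $[-1,\infty)$ by
\[
\phi(0)=0,\qquad\phi'(\zeta)=(1-\chi(\zeta/r))\,g_1(\zeta)+\chi(\zeta/r)\,g_2(\zeta).
\]
Then
\begin{equation}\label{symbol}
|\phi|\le C,\qquad|\phi^{(k)}|\le C\eta^{1/2-k}\quad\text{on }[-1,4],\qquad k=1,2,3 .
\end{equation}
For $\zeta\ge1$, integration of $g_2$ gives
\begin{equation}\label{outer}
\Theta(x)=(1+2\eps)\log\Big(|x_0|+\sqrt{x_0^2-R^2}\Big)-\eps\log(x_0^2-R^2)+{\rm const},
\end{equation}
with a bounded constant. This formula extends $\Theta$ smoothly to $R=0$, $x_0\neq0$. By \eqref{symbol} and \eqref{outer}, $|\Theta(x)-\log|x||\le C$.

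{\it Step 2:} Let
\[
\cK\phi=\big[(1+2\zeta)\zeta+2\nu(1+\zeta)\big]\phi'+\big[2(1+\zeta)\zeta^2+h\big]\phi'' .
\]
We claim that
\begin{equation}\label{poisson}
\cK\phi=\eps+O(h^{3/8})\quad\text{on }[-1,2].
\end{equation}
On $[-1,r]$, equation \eqref{ode} and $2\nu=\sqrt2\,b\sqrt h$ give
\[
\cK\phi-\eps=2\zeta^2(\zeta g_1)'+2\nu\zeta g_1 .
\]
The last term is $O(\sqrt h)$. The first is $O(r^{3/2})=O(h^{3/8})$ for $0\le\zeta\le r$, by \eqref{symbol}. For $\zeta<0$ it is $O(\eps\sqrt h)$, because $(yg)'=O((1+|y|)^{-2})$ for $y<0$.

For $\zeta>0$, direct differentiation shows that
\begin{equation}\label{g2}
(1+2\zeta)\zeta g_2+2(1+\zeta)\zeta^2g_2'=\eps .
\end{equation}
On $[r,2]$ the remaining terms $2\nu(1+\zeta)g_2+hg_2'$ are $O(\sqrt h\,r^{-1/2})=O(h^{3/8})$. By \eqref{match}, replacing $g_2$ by $\phi'$ on $[r,2r]$ changes the result by $O(rh^{1/8})=O(h^{3/8})$. This proves \eqref{poisson}.

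{\it Step 3:} We prove \eqref{drift} for $\zeta\le2$. Write $\Delta B_{j,1}=\sqrt h\,\xi_j$, and mark values at $E_1x$ by the superscript $+$. For $|x|=1$, Lemma \ref{lem:det} and $|E_1x|\ge|\det E_1|/|E_1|^2$ give $\EE\Theta(E_1x)^2\le C$. So the event $|\xi|>h^{-1/8}$ contributes less than any power of $h$, and we discard it in this step and the next.

By scaling and by rotation in the $(x_1,x_2)$-plane, we may take $x=(p,1,0)$ with $p^2=1+\zeta$. With $a=1+(\frac12-\kappa)h$,
\[
x_0^+=\big(a+(\tfrac12+\nu)h\big)p+\sqrt h\,\xi_1,\qquad x_1^+=a+\sqrt h\,p\xi_1,\qquad x_2^+=\sqrt h\,p\xi_2 .
\]
It follows that $(R^+)^{-2}=1-2\sqrt h\,p\xi_1+O(h(1+|\xi|^2))$ and
\[
(R^+)^2(\zeta^+-\zeta)=-2a\sqrt h\,p\zeta\xi_1+h\big[(1+2\nu)p^2+\xi_1^2-p^4|\xi|^2\big]+(1+2\nu)h^{3/2}p\xi_1+O(h^2).
\]
The square bracket is even in $\xi_1$, has mean $2\nu(1+\zeta)-3\zeta-2\zeta^2$, and equals $1-\xi_2^2+O(\eta(1+|\xi|^2))$. Multiplying the two expansions, we obtain $|\zeta^+-\zeta|\le C\sqrt h\,\eta(1+|\xi|^2)\le\eta/2$ and
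\begin{align*}
\EE(\zeta^+-\zeta)&=h\big[(1+2\zeta)\zeta+2\nu(1+\zeta)\big]+O(h^{3/2}\eta),\\
\EE(\zeta^+-\zeta)^2&=4h(1+\zeta)\zeta^2+2h^2+O(h^{3/2}\eta^2),\\
\EE|\zeta^+-\zeta|^3&=O(h^{3/2}\eta^3).
\end{align*}
Taylor's formula and \eqref{symbol} now give $\EE\phi(\zeta^+)-\phi(\zeta)=h\cK\phi+O(h^{3/2})$. Since $\log R$ is harmonic in the plane, also $\EE\log R^+=(\frac12-\kappa)h+O(h^{3/2})$. Adding these and using \eqref{poisson} gives \eqref{drift}.

{\it Step 4:} Let $2\le\zeta\le\infty$ and $|x|=1$. Near such points $\Theta$ is given by \eqref{outer} and has bounded derivatives of orders one to three. Hence $\EE\Theta(E_1x)-\Theta(x)=h\cL\Theta(x)+O(h^{3/2})$, where $\cL$ is the generator of \eqref{ex}. Write $\cL=\cL_0+\nu x_0\partial_{x_0}$. For $R>0$ the It\^o formula gives
\[
\cL_0\log R=\tfrac12-\kappa,\qquad\cL_0\phi(\zeta)=(1+2\zeta)\zeta\phi'+2(1+\zeta)\zeta^2\phi'' .
\]
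By \eqref{g2}, $\cL_0\Theta=\frac12-\kappa+\eps$, and this extends to $R=0$ by continuity. Since $\nu=O(\sqrt h)$, \eqref{drift} holds here too.

{\it Step 5:} Iteration of \eqref{drift} gives, uniformly for $|x|=1$,
\[
\EE\log|E_k\cdots E_1x|=kh\big(\tfrac12-\kappa+\eps+O(h^{3/8})\big)+O(1).
\]
The average of $\log|Mx|$ over the unit sphere is $\log|M|+O(1)$, uniformly in $M\neq0$. This proves \eqref{asy1}. If $b=0$, Theorem \ref{thm:rate} gives $\lambda=\lim_{h\to0}\lambda_h=\frac12-\kappa$, and $K(0)=\sqrt\pi\,\Gamma(1/4)/\Gamma(3/4)$ gives $c_*$.

Let $b>0$ and fix $N$. Apply \eqref{asy1} to the same equation with stepsize $h/N$, for which $b$ is replaced by $b\sqrt N$. By Theorem \ref{thm:rate},
\[
\limsup_{h\to0}\ \sup_\kappa\Big|\frac{\lambda-\frac12+\kappa}{(h/2)^{1/4}}-\frac1{N^{1/4}K(b\sqrt N)}\Big|\le CN^{-1/4},
\]
with $C$ independent of $N$. Since $(\sin\vartheta)^{-1/2}=\vartheta^{-1/2}(1+\vartheta^2/12+O(\vartheta^4))$ near $0$, Watson's lemma gives
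\begin{equation}\label{watson}
K(s)=\sqrt{\pi/s}\,\Big(1+\frac1{16s^2}+O(s^{-4})\Big),\qquad s\to\infty .
\end{equation}
Letting $N\to\infty$ proves \eqref{asy2}.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every $n\ge3$ there are $c,L_0>0$ such that, for all sufficiently small $h$, there exist systems \eqref{sde} in $\RR^n$ with $1\le L\le L_0$ of each of the following kinds.
\begin{itemize}
\item[(i)] $\lambda\le-ch^{1/4}$ and $\lambda_h\ge ch^{1/4}$.
\item[(ii)] $\lambda_h\le-ch^{1/4}$ and $\lambda\ge ch^{1/4}$.
\end{itemize}
Hence $\gamma^4$ in \eqref{step} cannot be replaced by $\gamma^qL^{4-q}$ with $q<4$, either for (Q1) or for (Q2).
\end{theorem}

\begin{proof}
Let $n=3$. In Theorem \ref{thm:example} choose
\[
\kappa=\tfrac12+\tfrac12\big(K(b)^{-1}+\sqrt{b/\pi}\big)(h/2)^{1/4}.
\]
Then $\lambda_h$ and $-\lambda$ both equal $\frac12\big(K(b)^{-1}-\sqrt{b/\pi}+o(1)\big)(h/2)^{1/4}$. The coefficient is positive for $b=0$, and by \eqref{watson} it is negative for large $b$. This gives (i) and (ii). For $n>3$, append the equations $\d x_i=-x_i\,\d t$, which for small $h$ change neither top exponent.
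\end{proof}

\section{First order convergence of the exponential method}\label{sec:exp}

The loss in Section \ref{sec:example} occurs because \eqref{em} leaves the matrix group on which $\Phi$ moves. The exponential Euler method, the simplest of the Lie series methods of Castell and Gaines \cite{cg1995}, stays in this group:
\[
X_k=Z_kX_{k-1},\qquad Z_k=\exp\Big(hG_0+\sum_{j=1}^mG_j\Delta B_{j,k}\Big).
\]
Let $\lambda_h^{\exp}=\lim_{k\to\infty}(kh)^{-1}\log|Z_k\cdots Z_1|$. The use of gradient bounds to analyze such methods on a finite interval goes back to Kusuoka \cite{kusuoka2001}. The results of Section \ref{sec:theory} carry this idea over to the Lyapunov exponent.

\begin{theorem}\label{thm:exp}
For every $n$ there is $C_n$ such that, for every system \eqref{sde} in $\RR^n$ and every $h\in(0,1/L]$,
\[
|\lambda_h^{\exp}-\lambda|\le C_nL^2h .
\]
Consequently, Theorem \ref{thm:stab} holds for this method with \eqref{step} replaced by $h\le c_n\gamma/L^2$.
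\end{theorem}

\begin{proof}
Assume \eqref{normal} and $h\le1$. For a function $v$ on the invertible matrices, put $e_v(h)=\EE v(Z_1)-\EE v(\Phi(h))$. By Lemma \ref{lem:replace} with $\delta=h$, it suffices to prove $|e_u(h)|\le Ch^2$ for $u=u_{A,Q}$, uniformly in invertible $A,Q$.

{\it Step 1:} Suppose that all derivatives of $v$ of orders one to six along $\partial_{G_0},\dots,\partial_{G_m}$ are bounded by $C$. Then
\begin{equation}\label{expand}
e_v(h)=a_vh^2+O(h^3),\qquad|a_v|\le C,
\end{equation}
with $a_v$ independent of $h$. Indeed, with $\cL=\partial_{G_0}+\frac12\sum_{j\ge1}\partial_{G_j}^2$, Dynkin's formula gives
\[
\EE v(\Phi(h))=\big(v+h\cL v+\tfrac12h^2\cL^2v\big)(I)+O(h^3).
\]
For $Y=hG_0+\sum_{j\ge1}G_j\Delta B_{j,1}$, Taylor's formula along $t\mapsto e^{tY}$ gives
\[
\EE v(Z_1)=\sum_{k=0}^5\frac1{k!}\,\EE\,\partial_Y^kv(I)+O(h^3).
\]
Odd Gaussian moments vanish, so the sum is a polynomial in $h$ with initial terms $v(I)+h\cL v(I)$ and bounded further coefficients. This proves \eqref{expand}.

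{\it Step 2:} Put $\mu=\max_{|w|\le J}|AwQ|$ and $\psi(M)=\log\big(|AMQ|/(\mu|M|)\big)$. The function $\psi$ is smooth and homogeneous. Let $M$ be $Z_1$ or $\Phi(h)$, and let
\[
\Lambda=1+\|\Psi\|_1+\|\Psi^{-1}\|_1+\|M\|_1+\|M^{-1}\|_1 .
\]
By \eqref{n2} with $r=1$, $\EE\Lambda\le C$. Expanding $\Psi M$ in words gives $|A\Psi MQ|\le C\Lambda^2\mu$. Conversely, writing $AwQ=A\Psi(\Psi^{-1}wM^{-1})MQ$ and using \eqref{pointwise} gives
\[
\mu\le C\Lambda^2\sigma^J|A\Psi MQ|,\qquad\sigma=\sigma(A,MQ).
\]
Also $|\Psi M|^{\pm1}\le C\Lambda^2$. Thus $e^{|\psi(\Psi M)|}\le C\Lambda^4\sigma^J$, and \eqref{sigma} implies
\begin{equation}\label{tail}
\PP\{|\psi(\Psi M)|\ge s\}\le Ce^{-cs}\qquad\forall\,s\ge0,\ h\le1 .
\end{equation}

{\it Step 3:} Integrating a partition of unity, write $s=\sum_{k\ge0}\chi_k(s)$ with $\chi_k$ smooth, $|\chi_k|\le2$ and $\chi_k(s)=0$ for $|s|\le k-1$. Then
\[
u=\log\mu+v_*+\sum_kv_k,\qquad v_*(M)=\EE\log|\Psi M|,\qquad v_k(M)=\EE\chi_k(\psi(\Psi M)).
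\]
The sum is finite for fixed $A,Q$. The derivatives of $v_*$ of order $i\le6$ are bounded by $C\,\EE(|\Psi||\Psi^{-1}|)^i\le C$, so $|e_{v_*}(h)|\le Ch^2$.

By Lemma \ref{lem:grad}, \eqref{expand} holds for all $v_k$ with uniform constants. By \eqref{tail}, $|e_{v_k}(h)|\le Ch_k^3$ for all $h\le1$, where $h_k=e^{-ck/3}$. Taking $h=h_k$ in \eqref{expand} gives $|a_{v_k}|\le Ch_k$. Using \eqref{expand} for $h\le h_k$ and the bound $Ch_k^3$ for $h\ge h_k$, we get $|e_{v_k}(h)|\le Ch_kh^2$ in both cases. Summation over $k$ gives $|e_u(h)|\le Ch^2$.
\end{proof}

\section{On deciding stability by simulation}

For linear SDEs with constant coefficients in a given dimension, the growth constant can be removed entirely from the stepsize condition for almost sure stability, in line with the suggestion of \cite{huang}. The remaining dependence on the rate $\gamma$ is a property of the method. In dimension three or more, the Euler-Maruyama method needs a stepsize of order $\gamma^4$ in the worst case. The exponential method, which has the same general weak and strong orders, needs only a stepsize of order $\gamma$.

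Several questions remain. Our constants come from Hilbert's basis theorem and from a gradient bound, and they are not explicit. It would be useful to know how they grow with $n$. The optimal uniform rate for $n=2$ is not determined here. Our results concern the top exponent of linear equations, and they leave open the lower exponents as well as equations with nonlinear terms, delay or switching.

\section*{Appendix A. The uniform gradient bound}

We use the following theorem of Kusuoka \cite{kusuoka2003}; see also \cite[Theorem 6]{cll}. Let $V_0,\dots,V_m$ be vector fields of class $C_b^\infty$ on $\RR^N$, that is, smooth and bounded together with all derivatives. Let $P_t$ be the semigroup of $\d\xi=V_0(\xi)\,\d t+\sum_{j\ge1}V_j(\xi)\circ\d B_j$. Assume the UFG condition: finitely many of the iterated brackets $V_{[\alpha]}$, $\alpha\in\mathbb A$, generate all of them over $C_b^\infty(\RR^N)$. Then for any $\alpha^1,\dots,\alpha^k\in\mathbb A$ there is a constant $C$ such that
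\begin{equation}\label{ks}
\sup|V_{[\alpha^1]}\cdots V_{[\alpha^k]}P_tf|\le C\sup|f|\qquad\forall\,t\in[\tfrac12,1],\ f\in C_0^\infty(\RR^N).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:grad}]
To make the constant independent of the coefficients, we include them in the state. For a matrix $H$, let
\[
\widehat H(M)=HM-\frac{{\rm trace}(M^THM)}{|M|^2}\,M .
\]
This field is tangent to the spheres $|M|={\rm const}$ and acts as $\partial_H$ on homogeneous functions. The map $H\mapsto\widehat H$ is linear and preserves brackets up to sign.

Choose a smooth cutoff $\chi(\theta,|M|)\in[0,1]$, compactly supported away from $M=0$, that equals $1$ when $|\theta|\le2$ and $|M|=1$. On the space of pairs $(\theta,M)$ define
\[
V_j(\theta,M)=\big(0,\ \chi\,\widehat{G_j}(M)\big),\qquad0\le j\le m .
\]
These fields are smooth, have compact support, and depend only on $n$. Since $\chi$ is constant along each of them, $V_{[\alpha]}=\pm(0,\chi^{|\alpha|}\widehat{G_{[\alpha]}})$. For $|\alpha|>l$, \eqref{noether} then gives
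\[
V_{[\alpha]}=\sum_{\beta\in\mathbb A,\ |\beta|\le l}\pm\chi^{|\alpha|-|\beta|}\,p_{\alpha\beta}(\theta)\,V_{[\beta]} .
\]
So the UFG condition holds. For $|\theta|\le2$ and $|M|=1$, the diffusion started at $(\theta,M)$ is $(\theta,\Phi(t)M/|\Phi(t)M|)$. Hence $f=\chi\varphi$ satisfies $P_tf(\theta,M)=\EE\varphi(\Phi(t)M)$ at these points.

For $\varrho\in C_0^\infty(1/2,1)$, put $v_\varrho(M)=\int\varrho(t)\,\EE\varphi(\Phi(t)M)\,\d t$. We prove the asserted bound for every $v_\varrho$, with a constant depending also on $\varrho$, by induction on the number of factors $\partial_{G_0}$. If there are none, it follows from \eqref{ks}. Otherwise, move the rightmost factor $\partial_{G_0}$ to the right end. By (A1), each commutator that arises is a bounded combination of products with fewer factors $\partial_{G_0}$. At the right end, Kolmogorov's backward equation and integration by parts in $t$ give
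\[
\partial_{G_0}v_\varrho=-v_{\varrho'}-\frac12\sum_{j=1}^m\partial_{G_j}^2v_\varrho,
\]
which also lowers that number. Taking for $\varrho$ the density of $\tau$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aev2023} A.~Avila, A.~Eskin and M.~Viana, ``Continuity of the Lyapunov exponents of random matrix products,'' arXiv:2305.06009, 2023.

\bibitem{barrientos2026} P.~G. Barrientos, ``Pointwise H\"older continuity of Lyapunov exponents of random matrix products,'' arXiv:2610.12698, 2026.

\bibitem{bk2010} E.~Buckwar and C.~Kelly, ``Towards a systematic linear stability analysis of numerical methods for systems of stochastic differential equations,'' \emph{SIAM J. Numer. Anal.}, vol. 48, pp. 298-321, 2010.

\bibitem{cw2001} A.~Carbery and J.~Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$,'' \emph{Math. Res. Lett.}, vol. 8, pp. 233-248, 2001.

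\bibitem{cg1995} F.~Castell and J.~Gaines, ``An efficient approximation method for stochastic differential equations by means of the exponential Lie series,'' \emph{Math. Comput. Simulation}, vol. 38, pp. 13-19, 1995.

\bibitem{chw2026} C.~Chen, J.~Hong and Y.~Wang, ``Random attractors and almost-sure stability under discretization of a stochastic autoparametric system,'' arXiv:2608.29149, 2026.

\bibitem{cll} D.~Crisan, C.~Litterer and T.~Lyons, ``Kusuoka-Stroock gradient bounds for the solution of the filtering equation,'' arXiv:1311.0480, 2013.

\bibitem{dh1983} B.~Derrida and H.~J. Hilhorst, ``Singular behaviour of certain infinite products of random $2\times2$ matrices,'' \emph{J. Phys. A}, vol. 16, pp. 2641-2654, 1983.

\bibitem{fk1960} H.~Furstenberg and H.~Kesten, ``Products of random matrices,'' \emph{Ann. Math. Statist.}, vol. 31, pp. 457-469, 1960.

\bibitem{higham2000} D.~J. Higham, ``Mean-square and asymptotic stability of the stochastic theta method,'' \emph{SIAM J. Numer. Anal.}, vol. 38, pp. 753-769, 2000.

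\bibitem{hms2003} D.~J. Higham, X.~Mao and A.~M. Stuart, ``Exponential mean-square stability of numerical solutions to stochastic differential equations,'' \emph{LMS J. Comput. Math.}, vol. 6, pp. 297-313, 2003.

\bibitem{hmy2007} D.~J. Higham, X.~Mao and C.~Yuan, ``Almost sure and moment exponential stability in the numerical simulation of stochastic differential equations,'' \emph{SIAM J. Numer. Anal.}, vol. 45, pp. 592-609, 2007.

\bibitem{huang} L.~Huang, ``Stability of cyber-physical systems of numerical methods for stochastic differential equations: integrating the cyber and the physical of stochastic systems,'' arXiv preprint, 2019.

\bibitem{hue2025} Vu Thi Hue, ``Sharp estimates for Lyapunov exponents of Milstein approximation of stochastic differential systems,'' arXiv:2503.12296, 2025.

\bibitem{htt2026} Vu Thi Hue, Bao Quoc Tang and Do Duc Thuan, ``Two-sided estimates of Lyapunov exponents for Milstein schemes of non-autonomous stochastic differential equations,'' arXiv:2608.09756, 2026.

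\bibitem{kane2011} D.~M. Kane, ``A small PRG for polynomial threshold functions of Gaussians,'' in \emph{Proc. 52nd IEEE Symp. Foundations of Computer Science}, 2011.

\bibitem{kusuoka2001} S.~Kusuoka, ``Approximation of expectation of diffusion process and mathematical finance,'' \emph{Adv. Stud. Pure Math.}, vol. 31, pp. 147-165, 2001.

\bibitem{kusuoka2003} S.~Kusuoka, ``Malliavin calculus revisited,'' \emph{J. Math. Sci. Univ. Tokyo}, vol. 10, pp. 261-277, 2003.

\bibitem{mao2015} X.~Mao, ``Almost sure exponential stability in the numerical simulation of stochastic differential equations,'' \emph{SIAM J. Numer. Anal.}, vol. 53, pp. 370-389, 2015.

\bibitem{talay1991} D.~Talay, ``Approximation of upper Lyapunov exponents of bilinear stochastic differential systems,'' \emph{SIAM J. Numer. Anal.}, vol. 28, pp. 1141-1164, 1991.

\bibitem{titchmarsh} E.~C. Titchmarsh, \emph{The theory of the Riemann zeta-function (2nd edition)}, Oxford, UK: Clarendon Press, 1986.

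\end{thebibliography}
\end{document}
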